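\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MDR}{\mathrm{MDR}}
\DeclareMathOperator*{\Av}{Av}
\newcommand{\Sidak}{{\v{S}}id{\'a}k}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:}}{$\parallel$\medskip}

\begin{document}

\title{Sharp Limits on the Power of Two Classes of Multiple Decision
Functions against a Sparse Gaussian Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pe\~na, Habiger and Wu proposed two classes of multiple decision functions, one
for the family-wise error rate (FWER) and one for the false discovery rate (FDR),
in which to look for a procedure with minimal missed discovery rate (MDR). Both
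are built on $p$-values that may use all the data, but whose null components must
be exactly uniform and independent, of one another and of the rest. This paper
finds the exact limit of the smallest MDR in each class for a Gaussian problem.
The requirements are imposed at every mean matrix, the MDR is averaged over a
sparse one-factor alternative of known sparsity and strength, and computation is
unrestricted. The critical sample size for a vanishing MDR in the FDR class is
exactly twice that for general FDR-controlling procedures. For the FWER the ratio
is explicit and can be arbitrarily close to three. For suitable parameters, every
member of either class misses all but an arbitrarily small fraction of the
signals, while a Bonferroni procedure outside the classes misses a vanishing
fraction.
\end{abstract}

\noindent
{\bf Keywords and Phrases:} compound decision process; false discovery rate;
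family-wise error rate; lower bound; missed discovery rate; spiked covariance model.

\section{Introduction}

Suppose that $M$ genes are measured on $n$ arrays, and that a few of the genes
respond to one unobserved factor. The data on a single gene may say almost nothing
about whether it responds, although the data on all the genes identify the
responding group. A good test of one gene must then use the others. Yet the
standard justifications of the sequential \Sidak\ procedure and of the
Benjamini--Hochberg (BH) procedure \cite{BH} ask for independent null $p$-values.

The framework of Pe\~na, Habiger and Wu \cite{PHW}, which grew out of
\cite{PHW11}, accommodates both demands. Each test may be any function of all the
data, as long as the null tests have exact sizes and satisfy an independence
condition. Varying the tests, and the allocation of size among them, generates one
class of procedures for the FWER and another for the FDR. The programme of
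\cite{PHW} is to optimize over both ingredients. Habiger and Pe\~na \cite{HP}
showed, by sample splitting, that tests which borrow strength can meet the
conditions and can gain power. How far can this programme go? In particular, is
the best member of a class about as good as the best procedure controlling the
same error rate?

We answer these questions for the sparse Gaussian factor just described. We
determine the limit of the smallest MDR in each class, over all tests, including
randomized ones, and all size allocations. The classes can lose a fixed fraction
of the attainable discoveries, and this fraction can be close to one. Informally,
with $s$ signals, about $\log(M/s)$ units of information per signal are needed to
locate them, and $\log(1/t)$ units are needed to bring a $p$-value below $t$. A
general procedure can use the same information for both purposes. We show that
exact uniformity and independence make the two costs add. At the BH threshold
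$t\approx s/M$ they are equal, and so the required sample size doubles.

\section{Mathematical Setting}

Let $\cM=\{1,\ldots,M\}$. We observe independent rows $X_m\sim N_n(\mu_m,I)$,
$m\in\cM$, and test $H_{m0}:\mu_m=0$ against $H_{m1}:\mu_m\ne0$. An independent
randomizer $U$ supplies any auxiliary variables that are needed. The model is
$\{\Pr_\mu:\mu\in\mathbb{R}^{M\times n}\}$, and $\Pr_0$ is the global null. For
$B\subseteq\cM$ we write $X_B=(X_m:m\in B)$, and similarly for other vectors. A
multiple decision function (MDF) is identified with its set of discoveries
$\mathcal{R}=\mathcal{R}(X,U)\subseteq\cM$. The level $q\in(0,1)$ is fixed, and
control of an error rate means control at $q$ under every $\Pr_\mu$.

Following \cite{PHW}, let $\mathfrak{D}$ be the collection of multiple decision
processes $\mathbf{\Delta}=(\delta_m(\alpha):m\in\cM,\alpha\in[0,1])$ with these
properties.
\begin{itemize}
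\item[(D1--2)] $\delta_m(\alpha)=I\{p_m\le\alpha\}$ for statistics
$p_m=p_m(X,U)\in(0,1]$.
\item[(D3)] Under each $\Pr_\mu$, the null $p_m$ are mutually independent, and
are jointly independent of the non-null $p_m$.
\item[(D4)] Under each $\Pr_\mu$, each null $p_m$ is uniform.
\end{itemize}
A size function is a vector $\mathbf{A}=(A_m:m\in\cM)$ of continuous increasing
bijections of $[0,1]$, and $A_\bullet=\sum_mA_m$. Let $\mathfrak{S}$ be any
collection of size functions that contains the \Sidak\ size function
$A_m(\alpha)=1-(1-\alpha)^{1/M}$. Our results are therefore the same whether or
not the further conditions (A3) and (A4) of \cite{PHW} are imposed. Put
\begin{align*}
\alpha^\dagger&=\inf\Big\{\alpha:\prod_{m:\,p_m\ge A_m(\alpha)}[1-A_m(\alpha)]<1-q\Big\},\\
\alpha^*&=\sup\Big\{\alpha:A_\bullet(\alpha)\le q\sum_m\delta_m(A_m(\alpha))\Big\},
\end{align*}
where $\inf\emptyset=1$. The class $\mathfrak{C}^\dagger$ consists of the MDFs
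$\{m:p_m\le A_m(\alpha^\dagger)\}$, and the class $\mathfrak{C}^*$ of the MDFs
$\{m:p_m\le A_m(\alpha^*)\}$, as $(\mathbf{\Delta},\mathbf{A})$ ranges over
$\mathfrak{D}\times\mathfrak{S}$. With \Sidak\ sizes these are the sequential
\Sidak\ and BH procedures applied to the $p_m$ \cite[Section 5]{PHW}.

Power is measured at the following alternative. Fix $\beta\in(0,1)$ and
$\gamma,c>0$, and let $M\to\infty$ with
\[
s=\lceil M^{1-\beta}\rceil,\qquad \Lambda=s\log M,\qquad n/\Lambda\to c,
\qquad \tau=\gamma/s.
\]
For $B\subseteq\cM$, let $\Pr_B$ be the law obtained by drawing
$\theta\sim N_n(0,\tau I)$ and setting $\mu_m=\theta I\{m\in B\}$. Under
$\bar\Pr$, a set $S$ of size $s$ is drawn uniformly and the data follow $\Pr_S$.
Given $S$, the columns of $X$ are independent $N_M(0,I+\tau1_S1_S^{\mathsf T})$
vectors. This is the sparse spiked covariance model with spike $\gamma$; see
\cite{AW}. The criterion is
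\[
\MDR(\mathcal{R})=\bar E\,|S\setminus\mathcal{R}|/s .
\]
All procedures may depend on $(\beta,\gamma,c)$, but not on $(S,\theta)$.

\section{Main Theorems and the Limits of the Classes}

The results are expressed through the strictly convex function
\[
G(x)=\frac c2\{\gamma x-\log(1+\gamma x)\},\qquad x\ge 0,
\]
which has $G(0)=G'(0)=0$. The Kullback--Leibler information in $xs$ signal rows is
about $\Lambda G(x)$. For $\kappa>0$ and $\rho\in(0,1)$, consider two pairs of
inequalities:
\begin{align}
G(1)&>\beta+\kappa\rho, & G(1)-G(1-\rho)&>(\beta+\kappa)\rho; \label{c1}\\
G(1-\rho)&>\beta(1-\rho), & G'(1-\rho)&>\kappa. \label{c2}
\end{align}
Let $r(\kappa)$ be the supremum of those $\rho\in(0,1)$ that satisfy both
inequalities in (\ref{c1}) or both in (\ref{c2}), with $r(\kappa)=0$ if there are
none.

\begin{theo}\label{main}
In the setting of Section 2, for all $\beta,q\in(0,1)$ and $\gamma,c>0$,
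\[
\inf_{\mathcal{R}\in\mathfrak{C}^\dagger}\MDR(\mathcal{R})\to1-r(1),
\qquad
\inf_{\mathcal{R}\in\mathfrak{C}^*}\MDR(\mathcal{R})\to1-r(\beta).
\]
The first limit is zero if and only if $G(1)\ge1+\beta$, and the second if and
only if $G(1)\ge2\beta$.
\end{theo}

Both limits are approached with \Sidak\ sizes, so what matters here is the choice
of $\mathbf{\Delta}$. The second theorem gives the thresholds that apply when we
are free to leave the classes.

\begin{theo}\label{free}
In the setting of Section 2 the following hold.
\begin{itemize}
\item[(i)] If $G(1)>\beta$, there are FDR-controlling MDFs with $\MDR\to0$. If
also $G'(1)>1$, there are FWER-controlling MDFs with $\MDR\to0$.
\item[(ii)] If $G(1)<\beta$, every sequence of FDR-controlling MDFs has
$\liminf\MDR>0$. If $G(1)<\beta$ or $G'(1)<1$, the same is true of every sequence
of FWER-controlling MDFs.
\end{itemize}
\end{theo}

Since $G$ is proportional to $c$, the class $\mathfrak{C}^*$ needs exactly twice
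the sample size that FDR control itself needs. Between the two thresholds the loss
can be nearly total. For instance, if $\beta=3/4$, $\gamma=1$ and $c=5$, both
limits in Theorem \ref{main} exceed $0.96$, whereas Theorem \ref{free} gives an
MDF that controls the FWER, and hence the FDR, with $\MDR\to0$. The theorems are
proved in Section 4, and these consequences are worked out in Section 5.

\section{Proofs of the Main Theorems}

\subsection{Preliminaries}

We write $\Av$ for an average over randomly chosen sets. Terms $o(\Lambda)$ are
deterministic, and uniform in the sets and procedures involved. Note that
$C^s=e^{o(\Lambda)}$ for every constant $C>0$.

Let $Y_B=\sum_{m\in B}X_m$. The density of $(X,U)$ under $\Pr_B$ relative to
$\Pr_0$ is
\begin{equation}\label{L}
L_B=(1+\tau|B|)^{-n/2}\exp\left\{\frac{\tau\|Y_B\|^2}{2(1+\tau|B|)}\right\},
\end{equation}
and $E_0(L_S\mid X_B)=L_B$ for $B\subseteq S$. For $|S|\le s$, let $\cE_S$ be the
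event that
\[
\left|\frac{\|Y_B\|^2}{n|B|(1+\tau|B|)}-1\right|\le(\log M)^{-1/4}
\quad\mbox{for all nonempty }B\subseteq S.
\]
It is determined by $X_S$, and $\cE_S\subseteq\cE_B$ for $B\subseteq S$. Under
$\Pr_S$ each of these ratios is distributed as $\chi^2_n/n$. Hence
$\Pr_S(\cE_S^c)\le2^{s+1}\exp\{-n/(8\sqrt{\log M})\}\to0$. By (\ref{L}),
\begin{equation}\label{typ}
\log L_B=\Lambda G(|B|/s)+o(\Lambda)\quad\mbox{on }\cE_S,\mbox{ for all }B\subseteq S.
\end{equation}

For a given $\kappa$, both halves of Theorem \ref{main} involve the convex function
\[
\psi(x,y)=G(x+y)-\beta x-(\beta+\kappa)y.
\]
The pair (\ref{c1}) says that $\psi(1-\rho,\rho)>\max\{0,\psi(1-\rho,0)\}$. The
functions $\{G(1)-G(1-\rho)\}/\rho$, $G(1-\rho)/(1-\rho)$ and $G'(1-\rho)$ are
strictly decreasing in $\rho$. Therefore, if $r(\kappa)<\rho<1$, then in each of
the two pairs at least one inequality is strictly reversed.

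\subsection{Of the Lower Bound in Theorem \ref{main}}

We first show that no size function can raise many of the thresholds.

\begin{lemm}\label{thr}
Let $t=(\log M)^2/M$ for $\mathfrak{C}^\dagger$ and $t=s(\log M)^2/M$ for
$\mathfrak{C}^*$. Uniformly over each class,
\[
1-\MDR\le\frac1s\,\bar E\sum_{m\in S}\delta_m(t)+o(1).
\]
\end{lemm}

\begin{proof}
Define $\alpha_1$ by $A_\bullet(\alpha_1)=Mt/\log M$, and put $t_m=A_m(\alpha_1)$.
At most $M/\log M$ indices have $t_m>t$, and on average at most $s/\log M$ of them
lie in $S$. It thus suffices to show that $\alpha^\dagger$, or $\alpha^*$, exceeds
$\alpha_1$ with probability $o(1)$.

For $\mathfrak{C}^\dagger$ we have $\sum_mt_m=\log M$. Suppose that
$\alpha^\dagger>\alpha_1$. No $m$ can have $q<p_m<t_m$, because the product
defining $\alpha^\dagger$ would then be below $1-q$ at $A_m^{-1}(p_m)<\alpha_1$.
So every $m$ with $p_m>q$ appears in the product at $\alpha_1$, which is at least
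$1-q$. This gives
\[
\sum_{m\notin S}t_mI\{p_m>q\}\le-\log(1-q).
\]
Given $(S,\theta)$, the left side has mean $(1-q)\sum_{m\notin S}t_m$ and variance
at most $\log M$. Also $\bar E\sum_{m\in S}t_m=s\log M/M\to0$. By the inequalities
of Markov and Chebyshev, the display has probability $o(1)$.

For $\mathfrak{C}^*$ we have $\sum_mt_m=\Lambda$. If $\alpha^*>\alpha_1$, then
some $\alpha>\alpha_1$ yields $k$ discoveries with $A_\bullet(\alpha)\le qk$, so
that $k>\Lambda$. At least $k-s$ nulls then satisfy
$p_m\le A_m(A_\bullet^{-1}(qk))$. Given $(S,\theta)$, the number of such nulls is a
sum of independent indicators with mean at most $qk$. Chernoff's bound with
parameter $\log(1/q)$ gives
\[
\bar\Pr(\alpha^*>\alpha_1)\le\sum_{k>\Lambda}q^{-s}(qe^{1-q})^k\to0,
\]
since $qe^{1-q}<1$.
\end{proof}

Conditions (D3) and (D4) concern only the $p$-values. Because they hold for all
$\mu$, they also constrain the joint law of the $p$-values and the data.

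\begin{lemm}\label{comp}
Let $\mathbf{\Delta}\in\mathfrak{D}$ and $B\subseteq\cM$. Under $\Pr_0$, the vector
$p_{B^c}$ is uniform on its cube and independent of $(X_B,p_B)$.
\end{lemm}

\begin{proof}
Let $f$ and $h$ be bounded, with $h$ integrating to zero over the cube, and set
$\phi(X_B)=E_0\{f(p_B)h(p_{B^c})\mid X_B\}$. If the nonzero rows of $\mu$ are
exactly those in $B$, then (D3) and (D4) give
$E_\mu\phi(X_B)=E_\mu\{f(p_B)h(p_{B^c})\}=0$. These $\mu_B$ form a nonempty open
set, so $\phi=0$ a.e.\ by completeness of the normal location family.
\end{proof}

The next proposition is the main step. We condition the global null on the event
that half of all the $p$-values are small. If $\mathbf{\Delta}$ were powerful, the
conditioned data would contain so many signal-like sets of rows that many pairs of
them would overlap. Lemma \ref{comp} shows that there are too few such pairs.

\begin{prop}\label{key}
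Let $\kappa>0$, $t=M^{-\kappa+o(1)}$ and $r(\kappa)<\rho<1$. Then
\[
\sup_{\mathbf{\Delta}\in\mathfrak{D}}
\bar\Pr\Big\{\sum_{m\in S}\delta_m(t)\ge\rho s\Big\}\to0.
\]
\end{prop}

\begin{proof}
\emph{Step 1: the size of the overlap.} We claim that there are
$x_*\in\{0,1-\rho\}$ and $\eta\in(0,\rho)$ such that
\begin{equation}\label{anchor}
\max_{[x_*,1-\rho]\times[\eta,\rho]}\psi=\psi(x_*,\eta)
\quad\mbox{and}\quad G(x_*+\eta)-G(x_*)<\kappa\eta.
\end{equation}
As $\rho>r(\kappa)$, we have $\psi(1-\rho,\rho)<\max\{0,\psi(1-\rho,0)\}$.

If $\psi(1-\rho,0)<0$, take $x_*=0$. Then
$\psi(1-\rho,\rho)=G(1)-\beta-\kappa\rho<0$, and by convexity
$\psi(0,\rho)\le\rho\{G(1)-\beta-\kappa\}<0$. Also $\psi(0,0)=0$ and
$G'(0)=0<\kappa$.

If $\psi(1-\rho,0)\ge0$, take $x_*=1-\rho$. Then
$\psi(1-\rho,\rho)<\psi(1-\rho,0)$. The strictly reversed inequality in
(\ref{c2}) must be the second one, so $G'(x_*)<\kappa$.

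In both cases $G'(x_*)<\kappa$, and $\psi$ is strictly larger at $(x_*,0)$ than at
the other corners of the possibly degenerate rectangle
$[x_*,1-\rho]\times[0,\rho]$. A convex function on a rectangle is maximized at a
corner, so continuity gives (\ref{anchor}) for small $\eta$.

\emph{Step 2: conditioning.} Put $k=\lceil\rho s\rceil$ and
$D_T=\prod_{m\in T}\delta_m(t)$. By a union bound, the probability in question is
at most
\[
o(1)+2^s\Av_{S,T}E_0\{D_TL_SI(\cE_S)\},
\]
where $T$ is a uniform $k$-subset of $S$. The pair $(S,T)$ can be generated as
follows. Draw a uniform $H\subseteq\cM$ of size $\lfloor M/2\rfloor$, draw $S$
uniformly from $\mathcal{S}_H=\{S:|S|=s,\ |S\cap H|=k\}$, and take $T=S\cap H$. We
may therefore fix $H$, and it suffices to prove that
\[
w=\Av_{S\in\mathcal{S}_H}E_0\{D_{S\cap H}L_SI(\cE_S)\}
\]
is at most $e^{-\epsilon\Lambda}$ for some $\epsilon>0$ and all large $M$,
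uniformly in $H$ and $\mathbf{\Delta}$.

Let $\mathbf{Q}=\Pr_0(\,\cdot\mid D_H=1)$. The conditioning event has probability
$t^{|H|}$. By Lemma \ref{comp}, for any event $\cE$ determined by $X_B$,
\begin{equation}\label{Q}
\mathbf{Q}(\cE)=t^{-|B\cap H|}E_0\{D_{B\cap H}I(\cE)\}\le t^{-|B\cap H|}\Pr_0(\cE).
\end{equation}
The equality in (\ref{Q}), together with (\ref{typ}), yields
\begin{equation}\label{wz}
w\le t^ke^{\Lambda G(1)+o(\Lambda)}z,\qquad
z=\Av_{S\in\mathcal{S}_H}\mathbf{Q}(\cE_S).
\end{equation}

\emph{Step 3: overlapping pairs.} Draw $J$ uniformly among the sets that have
$\lfloor\eta s\rfloor$ elements in $H$ and $j$ elements outside $H$, where $j=0$
if $x_*=0$ and $j=s-k$ otherwise. Given $J$, draw $S$ and $S'$ independently and
uniformly from the members of $\mathcal{S}_H$ containing $J$. By symmetry $S$ is
uniform on $\mathcal{S}_H$. Thus $z=\Av_JE_{\mathbf{Q}}W_J$, where
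$W_J=\Av_{S\supseteq J}I(\cE_S)$. Since $W_J$ vanishes off $\cE_{J\setminus H}$,
the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
z^2\le\Av_J\mathbf{Q}(\cE_{J\setminus H})\cdot
\Av_{J,S,S'}\mathbf{Q}(\cE_S\cap\cE_{S'}).
\end{equation}
By (\ref{Q}), (\ref{typ}) and $E_0L_{J\setminus H}=1$, the first factor is at most
$e^{-\Lambda G(x_*)+o(\Lambda)}$.

For the second factor, write $K=S\cap S'$, $x=|K\setminus H|/s$ and
$y=|K\cap H|/s$. Under $\Pr_0$ and given $X_K$, the variables $L_S$ and $L_{S'}$
are independent, each with mean $L_K$. Hence $E_0(L_SL_{S'}/L_K)=1$. Markov's
inequality, (\ref{typ}) and (\ref{Q}) now show that
\[
\mathbf{Q}(\cE_S\cap\cE_{S'})\le
t^{-2k+ys}\exp\big\{\Lambda[G(x+y)-2G(1)]+o(\Lambda)\big\}.
\]
Substituting in (\ref{CS}) and (\ref{wz}), we obtain
\begin{equation}\label{w2}
w^2\le e^{-\Lambda G(x_*)+o(\Lambda)}\Av_{J,S,S'}e^{\Lambda[G(x+y)-\kappa y]}.
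\end{equation}
Given $J$ and $S$, there are at most $2^s$ possible values of $K$. Each has
probability at most that of $K\subseteq S'$, which is at most
\[
(3s/M)^{|K\setminus J|}=\exp\{-\Lambda\beta(x+y-x_*-\eta)+o(\Lambda)\}.
\]
The point $(x,y)$ lies within $O(1/s)$ of the rectangle in (\ref{anchor}). So
(\ref{w2}) and (\ref{anchor}) give
\begin{align*}
\frac{2\log w}{\Lambda}&\le\psi(x_*,\eta)+\beta(x_*+\eta)-G(x_*)+o(1)\\
&=G(x_*+\eta)-G(x_*)-\kappa\eta+o(1).
\end{align*}
The constant on the right is negative, as required.
\end{proof}

Apply Proposition \ref{key} to the thresholds in Lemma \ref{thr}, for which
$\kappa=1$ and $\kappa=\beta$, and let $\rho\downarrow r(\kappa)$. This proves the
lower bounds in Theorem \ref{main}; they are trivial when $r(\kappa)=1$.

\subsection{Of the Upper Bound in Theorem \ref{main}}

The main construction hides rows among synthetic null rows, which we call decoys.
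Fix $\kappa>0$, and put $t_0=M^{-\kappa}/\log M$ and $N=\lceil1/t_0\rceil$. Let
$O$ and $H$ be disjoint nonrandom subsets of $\cM$. For $m\in H$, form a list of
$N$ vectors, with $X_m$ at a uniform position $V_m$ and standard normal vectors
elsewhere. All these auxiliary variables are independent. For $m\in O$, the list
consists of $X_m$ alone.

A \emph{selection} $C$ is a set of at most $s$ entries taken from distinct lists.
Let $h(C)$ be the number taken from lists in $H$, and let $L(C)$ be (\ref{L})
evaluated at the selected vectors. For a constant $\beta'>\beta$, let $\hat C$
maximize
\[
\sigma(C)=L(C)\,M^{-\beta'|C|}N^{-h(C)},
\]
with ties broken in a fixed order. Then $\hat C$ is a function of the lists alone.
Let $C_0$ be the selection consisting of the rows $X_m$, $m\in S\cap(O\cup H)$.

\begin{lemm}\label{search}
Suppose that $\psi$ is strictly larger at $(a,b)$ than at the other corners of
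$[0,a]\times[0,b]$. Then $\beta'$ can be chosen so that the following holds. For
all sequences of sets with $|S|=s$, $|S\cap O|/s\to a$ and $|S\cap H|/s\to b$, we
have $|\hat C\triangle C_0|=o_P(s)$ under $\Pr_S$.
\end{lemm}

\begin{proof}
Choose $\beta'$ so close to $\beta$ that
$\tilde\psi(x,y)=\psi(x,y)-(\beta'-\beta)(x+y)$ has the same corner property. By
convexity, $(a,b)$ is its unique maximizer on the rectangle.

Condition on $X_S$ and the positions $V_m$, and suppose that $\cE_S$ occurs. The
entries outside $C_0$ are independent standard normal vectors, so $L(C)$ has
conditional mean $L(C\cap C_0)$. Fix $B\subseteq C_0$ and $u\le s$, and consider
the selections with $C\cap C_0=B$ and $|C\setminus C_0|=u$. The at most $N$
choices within a list in $H$ are offset by the factor $N^{-1}$ in $\sigma$. So the
conditional means of $\sigma(C)$ sum to at most
\[
\sigma(B)\binom MuM^{-\beta'u}\le\sigma(B)\,e^sM^{-(\beta'-\beta)u},
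\]
where we used $\binom Mu\le(M/s)^us^u/u!\le M^{\beta u}e^s$. Put $y=h(B)/s$ and
$x=|B|/s-y$. By Markov's inequality and (\ref{typ}), the probability that one of
these selections has $\sigma(C)\ge\sigma(C_0)$ is at most
\[
\exp\big\{\Lambda[\tilde\psi(x,y)-\tilde\psi(a,b)-(\beta'-\beta)u/s+o(1)]\big\}.
\]
If $|C_0\setminus B|+u\ge\epsilon s$ for a fixed $\epsilon>0$, the bracket is
eventually below a negative constant. Summing over the at most $(s+1)2^s$ pairs
$(B,u)$ proves the lemma.
\end{proof}

\begin{lemm}\label{dir}
Let $a\in(0,1]$ satisfy $G(a)>\beta a$. There are unit vectors
$\hat u=\hat u(X_O)$ such that, for all sequences of sets with $|S|=s$ and
$|S\cap O|/s\to a$,
\[
\langle\hat u,\theta\rangle\ge(1-o_P(1))\sqrt{2G'(a)\log M}\quad\mbox{under }\Pr_S.
\]
\end{lemm}

\begin{proof}
Use Lemma \ref{search} with $H=\emptyset$, and regard $\hat C$ as a subset of $O$.
Set $\hat u=Y_{\hat C}/\|Y_{\hat C}\|$, or a fixed unit vector if $Y_{\hat C}=0$.
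The sets $B=\hat C\cap S$ and $B'=\hat C\setminus S$ have sizes $(a+o_P(1))s$ and
$o_P(s)$.

There are $e^{O(n)}$ subsets of $\cM\setminus S$ of size at most $s$. A union
bound with the $\chi^2_n$ tail therefore gives
$\|Y_{B'}\|^2=O_P(n)|B'|=o_P(ns)$. Applying the definition of $\cE_S$ to $B$, we
get $\|Y_{\hat C}\|^2=(1+o_P(1))\,nsa(1+\gamma a)$.

Next, $\|\theta\|^2=(c\gamma+o_P(1))\log M$, and the variables
$\xi_m=\langle X_m-\mu_m,\theta\rangle/\|\theta\|$ are independent standard
normals. Hence
\[
\langle Y_{\hat C},\theta\rangle\ge|B|\,\|\theta\|^2
-\|\theta\|\Big(\sum_{m\in S}|\xi_m|+|B'|\max_m|\xi_m|\Big)
=(ac\gamma+o_P(1))\Lambda.
\]
Divide by $\|Y_{\hat C}\|$ and use $2G'(a)=c\gamma^2a/(1+\gamma a)$.
\end{proof}

Now let $\rho$ satisfy (\ref{c1}) or (\ref{c2}). Take
$H=\{1,\ldots,\lceil\rho M\rceil\}$ and $O=\cM\setminus H$. With probability
tending to one, $|S\cap H|/s$ is within $s^{-1/3}$ of $\rho$. The two lemmas hold
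along all sequences of such sets, so they may be used under $\bar\Pr$. Let
$U_1,\ldots,U_M$ be further independent uniforms, and put $p_m=U_m$ for $m\in O$.
We define the remaining $p_m$ so that $\mathbf{\Delta}\in\mathfrak{D}$ and
\begin{equation}\label{ach}
\#\{m\in S:p_m\le t_0\}\ge(\rho-o_P(1))s.
\end{equation}

\emph{Under (\ref{c1}).} For $m\in H$, let $\hat V_m$ be the position that
$\hat C$ selects in list $m$, or $1$ if it selects none. Define
\[
p_m=\frac{[(V_m-\hat V_m)\bmod N]+U_m}{N}.
\]
Under any $\Pr_\mu$, the law of a null list does not depend on $V_m$. Condition on
all the lists and on the $V_m$ and $U_m$ of the non-nulls. This fixes every
$\hat V_m$ and every non-null $p_m$, and leaves the $V_m$ and $U_m$ of the nulls
independent and uniform. So (D3) and (D4) hold.

By (\ref{c1}), $\psi(1-\rho,\rho)$ exceeds $\psi(0,0)$ and $\psi(1-\rho,0)$. By
convexity,
\[
\psi(1-\rho,\rho)-\psi(0,\rho)\ge(1-\rho)\{G(1)-\beta\}>0.
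\]
Lemma \ref{search} thus shows that $\hat V_m=V_m$, and hence $p_m\le t_0$, for all
but $o_P(s)$ of the indices in $S\cap H$. This is (\ref{ach}).

\emph{Under (\ref{c2}).} Take $\hat u$ from Lemma \ref{dir} with $a=1-\rho$, and
put $p_m=1-\Phi(\langle X_m,\hat u\rangle)$ for $m\in H$. Conditioning on $X_O$
verifies (D3) and (D4). Given $(S,\theta,X_O)$, the statistic
$\langle X_m,\hat u\rangle$ is $N(\langle\theta,\hat u\rangle,1)$ for
$m\in S\cap H$. Since $\Phi^{-1}(1-t_0)\sim\sqrt{2\kappa\log M}$ and
$G'(1-\rho)>\kappa$, we again have (\ref{ach}).

If $\kappa=1$, then eventually $t_0\le q/M\le1-(1-q)^{1/M}$, so the sequential
\Sidak\ procedure rejects every $p_m\le t_0$. If $\kappa=\beta$, then eventually
$t_0\le q\rho s/(2M)$, so BH rejects every $p_m\le t_0$ whenever there are at least
$\rho s/2$ of them. In either case $\limsup\MDR\le1-\rho$. Taking the supremum over
$\rho$ gives the upper bounds.

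It remains to decide when $r(\kappa)=1$. The pair (\ref{c2}) fails for $\rho$ near
one, because $G'(0)=0$. The first inequality in (\ref{c1}) holds for all $\rho<1$
exactly when $G(1)\ge\beta+\kappa$. In that case the second also holds, since
$G(1)-G(1-\rho)>\rho G(1)$. Theorem \ref{main} is proved. $\parallel$

\subsection{Of Theorem \ref{free}}

\begin{proof}
(i) Let $\hat u_m$ be the vector of Lemma \ref{dir} for $O=\cM\setminus\{m\}$ and
$a=1$, and put $p_m=1-\Phi(\langle X_m,\hat u_m\rangle)$. Each null $p_m$ is
uniform under every $\Pr_\mu$, so these $p$-values satisfy (D4), though not
necessarily (D3). For $\kappa<G'(1)$, the lemma gives
$\Pr_S(p_m\le M^{-\kappa})\to1$, uniformly over $S$ and $m\in S$. So all but
$o_P(s)$ of the signals have $p_m\le M^{-\kappa}$.

For uniform null $p$-values with arbitrary dependence, BH at level
$q/\sum_{j\le M}j^{-1}$ controls the FDR at $q$ \cite[Theorem 1.3]{BY}. Since
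$G'(1)>G(1)>\beta$, we may take $\kappa>\beta$, and this procedure has $\MDR\to0$.
If $G'(1)>1$, we may take $\kappa>1$, and the Bonferroni procedure
$\{m:p_m\le q/M\}$ has $\MDR\to0$.

(ii) Suppose that $\MDR\to0$ along a subsequence. Assume first that $G(1)<\beta$
and that the FDR is controlled, as it is whenever the FWER is. By Markov's
inequality, the false discovery proportion is at most $(1+q)/2$ with probability
at least $(1-q)/(1+q)$. On that event $|\mathcal{R}|\le Cs$, where $C=2/(1-q)$. So
for each $\epsilon\in(0,1)$ the event
\[
\{|\mathcal{R}|\le Cs,\ |\mathcal{R}\cap S|\ge(1-\epsilon)s\}
\]
has probability bounded away from zero. On $\cE_S$, change the law of the data to
$\Pr_0$, which makes $\mathcal{R}$ independent of $S$. By (\ref{typ}), the same
probability is at most
\[
o(1)+e^{\Lambda G(1)+o(\Lambda)}\,2^s(Cs/M)^{(1-\epsilon)s}.
\]
This tends to zero for small $\epsilon$, a contradiction.

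Assume next that $G'(1)<\kappa<1$ and that the FWER is controlled. Draw $m$
uniformly from $S$ and put $B=S\setminus\{m\}$. Then
$\mathcal{R}\setminus B=\{m\}$ with probability at least $1-q-o(1)$. Given $B$,
the index $m$ is uniform on $M-s+1$ values, and the events
$\{\mathcal{R}\setminus B=\{m\}\}$ for these values are disjoint. Changing measure
from $\Pr_S$ to $\Pr_B$ gives
\begin{equation}\label{one}
1-q-o(1)\le\bar\Pr(L_S/L_B>M^\kappa)+M^\kappa/(M-s+1).
\end{equation}
Let $v=\tau/\{1+(s-1)\tau\}$. Under $\Pr_S$ and given $X_B$, a coordinate of $X_m$
is $N(\zeta,1+v)$, where the posterior mean $\zeta$ is marginally $N(0,\tau-v)$.
Thus $\log(L_S/L_B)$ is a sum of $n$ independent copies of
\[
\tfrac12\{(\zeta+\sqrt{1+v}\,\xi)^2-\xi^2-\log(1+v)\},
\]
with $\xi$ standard normal and independent of $\zeta$. The sum has mean
$\frac n2\{\tau-\log(1+v)\}\sim G'(1)\log M$ and variance $O(n\tau)=O(\log M)$. So
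the right side of (\ref{one}) tends to zero, again a contradiction.
\end{proof}

\section{Representations in Terms of the Sample Size}

Write $G(1)=cg_0$ and $G'(1)=cg_1$, where
\[
g_0=\frac{\gamma-\log(1+\gamma)}2<g_1=\frac{\gamma^2}{2(1+\gamma)}.
\]
The two theorems give the following critical values of $n/(s\log M)$. A vanishing
MDR is attainable above the critical value and unattainable below it.
\begin{center}
\begin{tabular}{lcc}
\hline
Error rate & All controlling MDFs & The class of \cite{PHW}\\
\hline
FDR & $\beta/g_0$ & $2\beta/g_0$\\
FWER & $\max\{\beta/g_0,\,1/g_1\}$ & $(1+\beta)/g_0$\\
\hline
\end{tabular}
\end{center}
For the FWER the ratio is $(1+\beta)\min\{1/\beta,g_1/g_0\}$. It always exceeds
one, and it tends to three when $\beta=1/2$ and $\gamma\downarrow0$.

Suppose now that $\beta<G(1)<2\beta$, and let $x_0\in(0,1)$ solve
$G(x_0)=\beta x_0$. Take $\kappa=\beta$. Since $G'(x)>G(x)/x$, the pair (\ref{c2})
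reduces to $\rho<1-x_0$. For $\rho\ge1-x_0$, the first inequality in (\ref{c1})
implies the second. Therefore
\begin{equation}\label{expl}
\inf_{\mathcal{R}\in\mathfrak{C}^*}\MDR(\mathcal{R})\to\min\{x_0,\ 2-G(1)/\beta\}.
\end{equation}
The limit for $\mathfrak{C}^\dagger$ is at least as large, because
$r(1)\le r(\beta)$.

As $c\downarrow\beta/g_0$, the right side of (\ref{expl}) tends to one. If
$\beta g_1>g_0$, then FWER control with a vanishing MDR is possible for every
$c>\beta/g_0$. Hence, for each $\epsilon>0$, there are parameters at which both
classes have limiting MDR above $1-\epsilon$ while a Bonferroni procedure has
limiting MDR zero. The inequality $\beta g_1>g_0$ holds for $\beta=3/4$ and
$\gamma=1$. With $c=5$ we then have $G(1)\approx0.767$, $G'(1)=1.25$ and
$x_0\approx0.965$, which is the example in Section 3.

\section{Towards MDFs Outside the Classes}

The obstacle lies in $\mathfrak{D}$, and a better crossing rule does not remove
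it. Replace $\alpha^*$ by any statistic $\hat\alpha$ for which the resulting MDF
controls the FDR. This includes adaptive BH procedures. Define $\alpha_1$ by
$A_\bullet(\alpha_1)=\Lambda$. By Chebyshev's inequality, at least $\Lambda/2$
nulls are rejected at $\alpha_1$ with probability tending to one. The false
discovery proportion is then $1-o(1)$ whenever $\hat\alpha>\alpha_1$, so that
$\bar\Pr(\hat\alpha>\alpha_1)\le q+o(1)$. The first paragraph of the proof of
Lemma \ref{thr} and Proposition \ref{key} now give
$\liminf\MDR\ge(1-q)\{1-r(\beta)\}$. The factor of two persists.

Optimizing over $\mathfrak{D}$ is still worthwhile. A single signal row carries
Kullback--Leibler information at most $n\tau^2/4\to0$. If each $p_m$ depends only
on $(X_m,U)$, then Pinsker's inequality and Lemma \ref{thr} give $\MDR\to1$ in both
classes, for every $c$.

The results have two limitations. The lower bound uses the exact uniformity in
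(D4), which is part of the definition in \cite{PHW}, at every $\mu$. We have not
proved it for conservative null $p$-values whose laws vary with $\mu$. Also, the
procedures behind both theorems use exhaustive search, so the thresholds are
statistical and say nothing about efficient algorithms.

The closest earlier construction is that of \cite{HP}, which builds on \cite{RDL}.
Our process under (\ref{c2}) splits rows in the same spirit. (The tests of
\cite{HP} yield ``compound $p$-values'' in a different sense from \cite{BS}, where
the term means validity on average.) We know of no published counterpart of the
lower bound in Theorem \ref{main}. The decoy $p$-values are valid for the same
reason as Monte Carlo tests \cite{Dw}, and conditional independence of
randomization $p$-values given their orbits is noted in \cite{IR}. Synthetic null
rows are used to test association with principal components in \cite{CS}.
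Thresholds like $G(1)=\beta$ are known for estimation in related sparse spiked
models \cite{BMR,NZ}, and Lemma \ref{search} is a first-moment argument of the kind
used in \cite{Ban}; Theorem \ref{free} serves mainly as a benchmark. Lemma
\ref{comp} is the classical completeness argument for similar tests
\cite[Section 4.3]{LR}, and the count of overlapping pairs in (\ref{CS}) is
modelled on the convexity argument of \cite{KST}.

\end{document}
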